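\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\U}{\widehat U_c}
\newcommand{\Ut}{\widetilde U_c}
\newcommand{\G}{\mathcal G}

\begin{document}
\title{The exact rate of Gaussian approximation for characterization based exponentiality tests under random censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cupari\'c and Milo\v sevi\'c based their exponentiality tests for censored data on a weighted $U$-empirical Laplace process, and obtained a Gaussian limit for it under four integrability conditions. We give a finite-sample expansion of this process that allows an arbitrary censoring distribution. Besides the Gaussian part, it contains a one-signed term proportional to the mass which the Kaplan--Meier estimator leaves unassigned. The expansion yields the Wasserstein distance to the Gaussian limit, in the supremum norm over the whole half-line, with the exact constant. In the Koziol--Green model with censoring rate $p<1/2$ this distance is asymptotic to $n^{p-1/2}/\Gamma(p)$. The expansion also shows that the Gaussian limit holds if and only if the lifetime tail is negligible relative to the censoring tail. In addition, we find the null limits for $p\ge1/2$ and the accuracy of the bootstrap.
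\end{abstract}

\section{Introduction}
A constant hazard rate is usually the first model tried on lifetime data, and many tests are available for checking it. One family of tests starts from a distributional identity that characterizes the exponential law, and compares the empirical Laplace transforms of its two sides.

In survival studies some lifetimes are right censored, and the tests have to be reweighted. \citet{CM} did this for the Puri--Rubin and Desu characterizations, using the inverse probability of censoring weighted (IPCW) $U$-statistics of \citet{DBS}. Other exponentiality tests were adapted in \citet{BACV}. The main theorem of \citet{CM} states that the underlying $U$-empirical process converges, uniformly on compact sets, to a centered Gaussian process. With $F$ the lifetime distribution and $K=1-G$ the censoring survival function, its four assumptions amount to
\begin{equation}\label{old}
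\int_0^\infty\frac{1+u^2}{K(u-)}\,dF(u)<\infty,\qquad
\int_0^\infty\frac{(1+u^2)(1-F(u))}{K^2(u)}\,dG(u)<\infty .
\end{equation}
The theorem provides no rate of convergence. In the Koziol--Green model it covers the censoring rates below one half.

The sharpest general result on Kaplan--Meier $U$-statistics that we know of is due to \citet{FR}, who build on the central limit theorems of \citet{Stute95} and \citet{Akritas}. It concerns a single kernel, gives no rate, and for the present kernels requires $\int dF/K<\infty$. More is known about the Kaplan--Meier estimator itself. \citet{Gill} proved weak convergence on the whole line, \citet{Csorgo} obtained Gaussian approximations up to a large order statistic under any censoring, and \citet{ChenLo} characterized the rates of uniform consistency. The bias caused by the right tail was studied by \citet{CHL} and \citet{Stute94}. These results do not give the distance of the $U$-empirical process from its limit.

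This paper has two goals. The first is to determine that distance. We separate from the process one explicit non-Gaussian term and bound what remains, for every sample size. Since the separated term is a nonnegative multiple of a fixed function, the upper bound given by a coupling agrees asymptotically with the lower bound given by the mean. The second goal is to find the exact range of validity of the theorem of \citet{CM}. We show that \eqref{old} can be replaced by
\[
\frac{1-F(x)}{K(x)}\to0,\qquad x\to\infty,
\]
that the convergence then holds in a stronger sense, and that this condition is necessary.

Section \ref{sec:main} presents the statistics and the main results, and Section \ref{sec:boot} deals with the bootstrap. The proofs are collected in the Appendix.

\section{Test statistics and their Gaussian approximation}\label{sec:main}
Let $X_1',\dots,X_n'$ be i.i.d.\ exponential lifetimes. Let $C_1,\dots,C_n$ be i.i.d.\ censoring times in $(0,\infty]$, independent of the lifetimes, with $K(x)=P(C_1>x)$. Atoms are allowed. The data are $X_i=\min(X_i',C_i)$ and $\delta_i=I(X_i'\le C_i)$. Write $\widehat K$ for the Kaplan--Meier estimator of $K$ and $W_i=\delta_i/(n\widehat K(X_i-))$. The process of \citet{CM} is
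\begin{equation}\label{U}
\U(t)=\frac n{n-1}\sum_{i\ne j}W_iW_j\,h(X_i,X_j;t),\qquad
h(x,x';t)=\frac{e^{-tx}+e^{-tx'}}2-e^{-t\psi(x,x')},
\end{equation}
where $\psi^{\mathcal P}(x,x')=|x-x'|$ (Puri--Rubin) or $\psi^{\mathcal D}(x,x')=2\min(x,x')$ (Desu). For $a>0$, their test statistics are
\[
\widehat J_{c,a}=\int_0^\infty\U(t)e^{-at}dt,\qquad \widehat M_{c,a}=\int_0^\infty\U^2(t)e^{-at}dt .
\]
Every result below holds for both kernels.

We regard $\U$ as a random element of the space $C_0$ of continuous functions on $[0,\infty)$ vanishing at infinity, with the norm $\|f\|=\sup_{t\ge0}|f(t)|$. The Wasserstein distance is $d_W(V,V')=\inf E\|V-V'\|$, the infimum being over all couplings. Convergence in $d_W$ implies weak convergence in $C_0$, and hence in the Fr\'echet space $C(\mathbb R^+)$ used in \citet{CM}. A change of the time unit only rescales $t$, so we take $F(x)=1-e^{-x}$ without loss of generality.

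Let
\[
T=\max_iX_i,\qquad D_n=1-\sum_{i=1}^nW_i\ \ge0 .
\]
Thus $D_n$ is the value of the Kaplan--Meier survival curve at the largest observation. We also consider the process $\Ut$, obtained from \eqref{U} by adding $D_n$ to the weight of one largest observation. This is the convention of \citet{Efron}, and it does not require the scale to be known.

To describe the Gaussian part, put
\[
g^{\mathcal P}(x,t)=\frac{te^{-x}}{1+t}-t\,\frac{e^{-tx}-e^{-x}}{1-t},\qquad
g^{\mathcal D}(x,t)=\frac t{1+t}\big(e^{-tx}-2e^{-(1+2t)x}\big),
\]
with $g^{\mathcal P}(x,1)$ defined by continuity. Let $\gamma_y(t)=\int_0^yg(x,t)dx$, so that for $t>0$
\[
\gamma^{\mathcal P}_\infty(t)=-\frac1{1+t},\qquad \gamma^{\mathcal D}_\infty(t)=\frac1{(1+t)(1+2t)} .
\]
On the set where $K>0$, define
\[
\rho(x)=\frac{1-F(x)}{K(x)},\qquad R(x)=\int_0^x\rho(u)du,\qquad \eta_y(t)=\int_0^yg(x,t)\,dB(x),
\]
where $B$ is a continuous centered Gaussian process with independent increments and $EB^2(x)=R(x)$. If $K>0$ everywhere and
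\begin{equation}\label{E}
\int_1^\infty x^{-2}\sqrt{R(x)}\,dx<\infty,
\end{equation}
in particular if $\rho$ is bounded, then $\eta=\lim_{y\to\infty}\eta_y$ exists in $C_0$ and
\begin{equation}\label{cov}
cov(\eta(t_1),\eta(t_2))=\int_0^\infty g(x,t_1)g(x,t_2)\rho(x)dx .
\end{equation}
In the Appendix we check this, and also that $\eta$ is the limit process of \citet{CM}.

Given $b\in(0,1]$ and $n\ge2$, call a number $y\ge1$ \emph{admissible} if
\begin{equation}\label{adm}
nK(x)\ge e^{y+b(y-x)},\qquad 0\le x\le y .
\end{equation}
Every $y\geq1$ with $K(y)>0$ is admissible for large $n$. For $\beta>0$ we always write
\[
p=\frac\beta{1+\beta},\qquad q=1-p .
\]
In the Koziol--Green model $K(x)=e^{-\beta x}$ the censoring rate is $p$, and $y=q\log n$ satisfies \eqref{adm} with $b=\min(\beta,1)$. The basic expansion is the following.

\begin{theorem}\label{t:exp}
For each $b\in(0,1]$ there is a constant $A_b$ with the following property. For every censoring distribution, every $n\ge2$ and every admissible $y$, the sample and $B$ can be defined on one probability space so that
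\[
E\big\|\U-n^{-1/2}\eta_y-D_n\gamma_y\big\|\le A_b\frac{e^{-y}}y,\qquad
E\big\|\Ut-n^{-1/2}\eta_y\big\|\le A_b\frac{e^{-y}}y .
\]
Moreover, $ED_n^2\le A_be^{-2y}$.
\end{theorem}

From now on $K$ is fixed and, as in \citet{CM}, positive everywhere. Put
\[
\kappa_\beta=\limsup_{x\to\infty}\frac{(1-F(x))^\beta}{K(x)}\in[0,\infty].
\]

\begin{theorem}\label{t:rate}
Let $\rho$ be bounded, $0<\beta\le1$ and $d_n=d_W(\sqrt n\,\U,\eta)$.
\begin{enumerate}
\item[a)] If $\kappa_\beta<\infty$, then $d_n=\sqrt n\,ED_n+o(n^{p-1/2})$.
\item[b)] With a constant $A$ depending only on $\beta$,
\[
A^{-1}\kappa_\beta^q\le\limsup_{n\to\infty}n^{1/2-p}d_n\le A\kappa_\beta^q .
\]
Thus $d_n=O(n^{p-1/2})$ if and only if $\kappa_\beta<\infty$, and $d_n=o(n^{p-1/2})$ if and only if $\kappa_\beta=0$.
\item[c)] Suppose that for large $x$ the censoring distribution has a hazard rate $\lambda_c(x)\le1$, and that $\lambda_c(x)\to\beta$. Let $x_n$ solve $nP(X_1>x_n)=1$. Then
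\[
d_n\sim\frac{\sqrt{\rho(x_n)}}{\Gamma(p)} .
\]
In particular, $d_n\sim n^{p-1/2}/\Gamma(p)$ in the Koziol--Green model with $0<p\le1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
The same statements hold for the real random variables $\sqrt n\,\widehat J_{c,a}$ and $\int_0^\infty\eta(t)e^{-at}dt$, if $d_n$ denotes their Wasserstein distance divided by $|\int_0^\infty\gamma_\infty(t)e^{-at}dt|$. The proof is unchanged. Hence the classical rate $n^{-1/2}$ fails in the Koziol--Green model for every positive censoring rate. The cause is a bias: for $t>0$ we get $E\U(t)\sim\gamma_\infty(t)n^{p-1}/\Gamma(p)$. The mean preserving property of the weights, invoked in the proof in \citet{CM}, is therefore not exact when $K$ is estimated.
\end{remark}

The next theorem gives the exact range of the Gaussian limit.

\begin{theorem}\label{t:iff}
The following statements are equivalent:
\begin{enumerate}
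\item[a)] $\rho(x)\to0$ as $x\to\infty$;
\item[b)] \eqref{E} holds and $d_W(\sqrt n\,\U,\eta)\to0$;
\item[c)] $\sqrt n\,\U$ converges weakly in $C(\mathbb R^+)$ to some centered Gaussian process;
\item[d)] for some $t>0$, $\sqrt n\,\U(t)$ converges in distribution to a centered, possibly degenerate, normal law.
\end{enumerate}
\end{theorem}

By the continuous mapping theorem, the normal limit of $\sqrt n\,\widehat J_{c,a}$ and the weighted chi-square limit of $n\widehat M_{c,a}$ found in \citet{CM} hold under a) alone.

\begin{remark}\rm
Since $\rho(x)\le\int_x^\infty dF/K$, condition a) follows from $\int dF/K<\infty$. It is strictly weaker. For gamma censoring with shape $\theta$ and unit scale, $\rho(x)\sim\Gamma(\theta)x^{1-\theta}$. Then \eqref{old} requires $\theta>4$, and the condition of \citet{FR} requires $\theta>2$. The Gaussian limit in fact holds exactly when $\theta>1$, and in that case $d_n\sim\sqrt{\Gamma(\theta)/\pi}\,(\frac12\log n)^{(1-\theta)/2}$.
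\end{remark}

Theorem \ref{t:exp} also covers the remaining Koziol--Green models. For i.i.d.\ Bernoulli variables $\varepsilon_k$ with mean $q$, let
\[
\xi_p=\frac1{\Gamma(p)}\prod_{k=1}^\infty\frac{k-\varepsilon_k}{k-q}.
\]

\begin{theorem}\label{t:heavy}
In the Koziol--Green model, the following limits hold in $L^2(e^{-at}dt)$ for every $a>0$.
\begin{enumerate}
\item[a)] If $p=1/2$, then $\sqrt n\,\U\overset D\to\eta+\xi_{1/2}\gamma_\infty$, with $\eta$ and $\xi_{1/2}$ independent.
\item[b)] If $p>1/2$, then $n^{1-p}\,\U\overset D\to\xi_p\gamma_\infty$.
\end{enumerate}
\end{theorem}

Both test statistics are continuous functionals on this space, so their null limits follow for every censoring rate. Finally, reassigning the mass $D_n$ enlarges the range of the Gaussian limit, which then includes $p=1/2$.

\begin{theorem}\label{t:efron}
If \eqref{E} holds, then $d_W(\sqrt n\,\Ut,\eta)\to0$. In the Koziol--Green model with $0<p<1/2$, this distance is of exact order $n^{p-1/2}/\log n$.
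\end{theorem}

\section{Bootstrap calibration}\label{sec:boot}
For the simple hypothesis, \citet{CM} obtain critical values by drawing lifetimes from the standard exponential law and, independently, censoring times from $\widehat K$. They prove consistency under \eqref{old}. Any mass left unassigned by $\widehat K$ may be placed at $T$ or at infinity. Since the constant in Theorem \ref{t:exp} does not depend on the censoring distribution, that theorem applies to the resampled data as well.

Let $d_n^*$ be the Wasserstein distance between the conditional law of the bootstrapped process $\sqrt n\,\U^*$ and the law of $\sqrt n\,\U$. Define $\widetilde d_n^*$ in the same way for $\Ut$.

\begin{theorem}\label{t:boot}
If $y_n\to\infty$ are admissible with a fixed $b$, then
\[
d_n^*=O_p(\sqrt n\,e^{-y_n}),\qquad \widetilde d_n^*=O_p(\sqrt n\,e^{-y_n}/y_n).
\]
In particular, $d_n^*\overset P\to0$ if $\rho(x)\to0$, and $\widetilde d_n^*\overset P\to0$ if \eqref{E} holds. In the Koziol--Green model with any $p\in(0,1)$, the sequence $n^{1/2-p}d_n^*$ is bounded in probability but does not tend to zero in probability.
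\end{theorem}

So in the Koziol--Green model with $p<1/2$ this bootstrap does not improve on the order of error of the Gaussian limit. These are statements about Wasserstein distances. We do not claim expansions for the rejection probabilities of individual tests.

\section*{Appendix -- Proofs}
The letter $A$ denotes positive constants that may change from line to line. They are absolute in Lemmas \ref{l:kernel} and \ref{l:mom}, and otherwise depend only on $b$ or $\beta$. We write $D=D_n$ and
\[
m(x)=ne^{-x}K(x),\qquad w(x)=\frac1{nK(x)} .
\]
Note that $m(u)\ge e^{x-u}m(x)$ for $u\le x$.

Let $N(x)=\sum_iI(X_i\le x,\delta_i=1)$ and $Y(x)=\sum_iI(X_i\ge x)$, with the convention $1/Y=0$ when $Y=0$. Then $M(x)=N(x)-\int_0^xY(u)du$ is a martingale in the filtration $(\mathcal F_x)$ of the observed data, with predictable variation $\int_0^xY(u)du$. Let $\widehat S=1-\widehat F$ be the Kaplan--Meier estimator of $1-F$. Almost surely no uncensored observation is tied with another observation. Hence $\widehat S(x)\widehat K(x)=Y(x+)/n$, the $W_i$ are the jumps of $\widehat F$ \citep{SD}, and $D=\widehat S(T)$. Following \citet{Gill}, we use the martingales
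\[
Z(x)=\widehat F(x)-\int_0^{x\wedge T}\widehat S(u)du=\int_0^x\frac{\widehat S(u-)}{Y(u)}dM(u),\qquad
L(x)=e^{x\wedge T}\widehat S(x\wedge T)=1-\int_0^xe^udZ(u).
\]
They satisfy $0\le L(x)\le e^x$, $EL(x)=1$, $EZ^2(x)\le x$ and $[Z](x)=\sum_{X_i\le x}W_i^2\le1$.

Let $F_x$ be the law of $x+X_1'$, let $h_1(x;t)=\int h(x,x';t)dF(x')$, and define
\[
\G f(t)=-\int_0^\infty\partial_xg(x,t)f(x)dx .
\]
The first lemma shows that $g$ is the image of $2h_1$ under the operator of \citet{EJ}.

\begin{lemma}\label{l:kernel}
We have $\gamma_x=-2\int h_1dF_x$ and $g(x,\cdot)=2h_1(x;\cdot)+\gamma_x$. Further, $\|\gamma_y\|\le1$, $\|\gamma_y\|\to1$ as $y\to\infty$, and
\begin{equation}\label{gb}
\|g(x,\cdot)\|\le\frac A{1+x},\qquad \|\partial_xg(x,\cdot)\|\le\frac A{x(1+x)},\qquad
\|\G f\|\le A\int_0^\infty\frac{|f(x)|}{x(1+x)}dx .
\end{equation}
If the last integral is finite, then $\G f\in C_0$.
\end{lemma}
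\begin{proof}
Direct integration gives, for $t>0$ (and $t\neq1$ in the first formula),
\[
2h_1^{\mathcal P}=-\gamma^{\mathcal P}_\infty(t)-\frac{1+t}{1-t}e^{-tx}+\frac{4t}{1-t^2}e^{-x},\qquad
2h_1^{\mathcal D}=-\gamma^{\mathcal D}_\infty(t)+e^{-tx}-\frac{4t}{1+2t}e^{-(1+2t)x}.
\]
The map $f\mapsto f(x)-\int fdF_x$ multiplies $e^{-sx}$ by $s/(1+s)$, so it sends $2h_1$ to $g$. The function $-2\int h_1dF_x$ vanishes at $x=0$ and has derivative $g$, so it equals $\gamma_x$. Each $g(\cdot,t)$ is a difference of two nonnegative functions with integrals at most one, whence $\|\gamma_y\|\le1$. Since $|\gamma_\infty(0+)|=1$, we get $\|\gamma_y\|\to1$.

In the Desu case, $|\partial_xg|\le\min(t,t^2)e^{-tx}+4te^{-2tx}e^{-x}$, which gives the second bound in \eqref{gb}. In the Puri--Rubin case, $\partial_xg=-te^{-x}/(1+t)-t\,\partial_xk$, where
\[
k=\frac{e^{-tx}-e^{-x}}{1-t}=\int_0^xe^{-tv}e^{-(x-v)}dv .
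\]
For $t\le1/2$ we have $|t\,\partial_xk|\le e^{-x}+2t^2e^{-tx}\le A(1+x)^{-2}$. For $t>1/2$ we use $\partial_xk=e^{-tx}-k$, together with $tk\le2e^{-x/4}$ and $te^{-tx}\le e^{-x/4}/x$. This proves the second bound, and hence the third. The first follows from the second, since $|g|\le2$ and $g(\infty,t)=0$. Finally, $\partial_xg(x,\cdot)\in C_0$ for $x>0$, and dominated convergence gives the last claim.
\end{proof}

Splitting the integral in \eqref{gb} at $e^{-4y}$ and $y/2$ shows that, for a random function $f$ and $y\ge1$,
\begin{equation}\label{transfer}
E|f(x)|\le A\min\big(\sqrt x,\,e^{-y-b(y-x)_+/2}\big)\ \text{ for all }x
\quad\Longrightarrow\quad E\|\G f\|\le A\frac{e^{-y}}y .
\end{equation}
Indeed, the three pieces are at most $Ae^{-2y}$, $Aye^{-y-by/4}$ and $Ae^{-y}/y$.

Integration by parts gives $\eta_y=\G B(\cdot\wedge y)$. Under \eqref{E} the process $\eta=\G B$ is thus well defined in $C_0$, and
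\begin{equation}\label{tail}
E\|\eta-\eta_y\|\le A\int_y^\infty\frac{\sqrt{R(x)-R(y)}}{x^2}dx\le A\sup_{x\ge y}\sqrt{\rho(x)/y}.
\end{equation}
The middle term tends to zero as $y\to\infty$, which proves \eqref{cov}. For continuous $K$, the limit in \citet{CM} has covariance $4E\zeta(t_1)\zeta(t_2)$, where in our notation
\[
2\zeta(t)=\frac{2h_1(X_1;t)\delta_1-\gamma_{X_1}(t)(1-\delta_1)}{K(X_1)}+\int_0^{X_1}\gamma_u(t)\,d\frac1{K(u)}
=\frac{g(X_1,t)\delta_1}{K(X_1)}-\int_0^{X_1}\frac{g(u,t)}{K(u)}du .
\]
The right side is $\int(g/K)dM$ for a sample of size one, so its covariance is \eqref{cov}.

\begin{lemma}\label{l:mom}
Suppose that $m(y)\ge1$.
\begin{enumerate}
\item[(i)] For $x\le y$, $EL^4(x)\le A$ and $E(L(x)-1)^2\le A/m(x)$.
\item[(ii)] Almost everywhere on $[0,y]$, $E(L^2/Y)\le A/m$ and $E[(L/Y-1/m)^2Y]\le A/m^2$.
\item[(iii)] $ED^2\le Ae^{-2y}$ and $E[D(1+|T-y|)^2]\le Ae^{-y}$.
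\item[(iv)] There is an absolute constant $A_0\ge1$ such that $ED\ge e^{-z}(1-A_0ne^{-y}K(z))$ for all $z\ge y$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Chernoff's bound: a binomial variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.

Put $V(x)=\int_0^xdu/Y(u)$ and let $r\ge0$ be an integer. If $Y(y-k)\ge e^k/2$ for all integers $k\in[r,y]$, then monotonicity of $Y$ gives $V(y)\le r+\sum_{k\ge0}2e^{-k}\le r+4$. As $m(y-k)\ge e^k$, it follows that
\[
P(V(y)>r+4)\le\sum_{k\ge r}\exp(-e^k/8).
\]
Hence $Ee^{28V(y)}\le A$. On $\{Y>0\}$ the compensator of $L^8$ has density
\[
L^8\big[8+Y\big((1-1/Y)^8-1\big)\big]\le28L^8/Y ,
\]
so $L^8e^{-28V}$ is a supermartingale. The Cauchy--Schwarz inequality yields $EL^4(x)\le(Ee^{28V(y)})^{1/2}\le A$.

At continuity points of $K$, the variable $Y$ is binomial with mean $m$, so $EY^{-2}\le4/m^2+e^{-m/8}\le A/m^2$. Therefore $E(L^2/Y)\le A/m$, and $E(L(x)-1)^2=\int_0^xE(L^2/Y)du\le A/m(x)$. The variable $(L/Y-1/m)^2Y$ is at most $(4/m)[(L-1)^2+(Y/m-1)^2]$ when $Y\ge m/2$, and at most $L^2+1$ otherwise. Its mean is thus at most $A/m^2+Ae^{-m/16}$. This proves (i) and (ii).

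We have $D\le e^{-y}L(y)e^{(y-T)_+}$ and
\begin{equation}\label{Ttail}
P(T\le y-r)\le\exp(-e^r),\qquad 0\le r\le y .
\end{equation}
Together with (i), this gives the first bound in (iii), and the second on $\{T\le y\}$. On $\{T>y\}$ we use $D=e^{-y}L(\infty)e^{-(T-y)}$ and $EL(\infty)\le1$.

For (iv), note that $L(z)\le e^zD$ on $\{T\le z\}$, while always $L(z)\le e^{z-y}L(y)$. Also $P(T>z\mid\mathcal F_y)\le Y(y+)m(z)/m(y)$, and $E[L(y)Y(y+)]\le A_0m(y)$ by (i). Hence $1=EL(z)\le e^zED+A_0e^{z-y}m(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exp}]
Admissibility gives $m(y)\ge1$, $n\ge e^{(1+b)y}$ and
\begin{equation}\label{w}
w(x)\le e^{-y-b(y-x)},\qquad x\le y .
\end{equation}
The bound on $ED^2$ is in Lemma \ref{l:mom}. The rest of the proof has three steps:
\begin{enumerate}
\item reducing the two processes to the martingale $Z$, in the form
\begin{equation}\label{lin}
E\|\U-\G Z-D\gamma_T\|+E\|\Ut-\G Z-Dg(T,\cdot)\|\le Ay^2e^{-(1+b)y};
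\end{equation}
\item constructing $B$ so that, for all $x\geq0$,
\begin{equation}\label{coup}
E|Z(x)-n^{-1/2}B(x\wedge y)|\le A\min\big(\sqrt x,\,e^{-y-b(y-x)_+/2}\big);
\end{equation}
\item removing the dependence on $T$.
\end{enumerate}

\noindent\underline{Step 1.}
Let $v=E\sum_iW_i^2=EZ^2(\infty)$. Since $\sum_{X_i>y}W_i\le e^{-y}L(y)$,
\begin{equation}\label{after}
E(Z(x)-Z(y))^2\le Ae^{-2y},\qquad y\le x\le\infty .
\end{equation}
By Lemma \ref{l:mom}(ii), $EZ^2(y)=\int_0^ye^{-2u}E(L^2/Y)du\le A\int_0^ye^{-u}w(u)du$. With \eqref{w} and $b\le1$, we obtain
\begin{equation}\label{v}
v\le Aye^{-(1+b)y}.
\end{equation}

We complete $\widehat F$ by an exponential tail, in the spirit of \citet{BHK}, and consider the signed measure $\nu=\widehat F+DF_T-F$. It has total mass zero, and
\begin{equation}\label{Delta}
\Delta(x):=\nu(x,\infty)=e^{-x}(L(x)-1)=-\int_0^xe^{-(x-u)}dZ(u).
\end{equation}
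Equivalently, $\int f\,d\nu=\int\big(f(u)-\int fdF_u\big)dZ(u)$ for bounded measurable $f$. Put $\overline\Delta=\sup_x|\Delta(x)|$. Integration by parts gives $\overline\Delta\le2\sup_x|Z(x)|$, so $E\overline\Delta^2\le16v$ by Doob's inequality.

Write $H(\mu,\mu')=\iint h\,d\mu\,d\mu'$, a function of $t$. Lemma \ref{l:kernel} gives $2H(F,\nu)=\int g\,dZ=\G Z$ and $-2H(F,F_T)=\gamma_T$. Since $H(F,F)=0$,
\[
H(\widehat F,\widehat F)=\G Z+D\gamma_T+H(\nu,\nu)-2DH(\nu,F_T)+D^2H(F_T,F_T).
\]
We have $|h|\le1$, and $h(\cdot,x';t)$ has total variation at most $3$. Hence the last two terms are bounded by $6D\overline\Delta+D^2$. Removing the diagonal and changing the normalization, we get
\[
\|\U-H(\widehat F,\widehat F)\|\le\sum_iW_i^2+\frac1{n-1}.
\]
Similarly, $\frac{n-1}n(\Ut-\U)=2D\int h(x,T;\cdot)d\widehat F(x)$, which differs from $2Dh_1(T;\cdot)$ by at most $6D\overline\Delta+2D^2$. Recall that $2h_1(T;\cdot)+\gamma_T=g(T,\cdot)$. By \eqref{v}, the bound \eqref{lin} will follow from
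\begin{equation}\label{quad}
E\|H(\nu,\nu)\|\le A(yv+e^{-2y}).
\end{equation}

As $\nu$ has mass zero, $H(\nu,\nu)=-\iint e^{-t\psi}d\nu\,d\nu$. In the Desu case this equals $\int_0^\infty2te^{-2tu}\Delta^2(u)du\in[0,\overline\Delta^2]$, and \eqref{quad} holds.

In the Puri--Rubin case, put
\[
Q_t(\mu)=\iint e^{-t|x-x'|}d\mu\,d\mu=\frac1\pi\int_{\mathbb R}\frac t{t^2+s^2}\Big|\int e^{isx}d\mu(x)\Big|^2ds,\qquad t>0 .
\]
By \eqref{Delta}, $\int e^{isx}d\nu=\frac{-is}{1-is}\int e^{isu}dZ(u)$, whose second absolute moment is $vs^2/(1+s^2)$. With $\tau=e^{2y}$, this gives
\[
E\sup_{t\le\tau}Q_t(\nu)\le\frac v\pi\int_{\mathbb R}\min\Big(\frac1{2|s|},\frac\tau{s^2}\Big)\frac{s^2}{1+s^2}ds\le Ayv .
\]
The measures $F$ and $F+\nu$ are nonnegative, and $Q_t(F)=1/(1+t)$. So for $t\ge\tau$,
\[
Q_t(\nu)\le Q_t(F+\nu)+Q_t(F)\le Q_\tau(F+\nu)+Q_\tau(F)\le2Q_\tau(\nu)+3/\tau .
\]
This proves \eqref{quad}.

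\medskip\noindent\underline{Step 2.}
For $x\le y$, Lemma \ref{l:mom}(ii) and \eqref{w} give
\begin{equation}\label{iid}
E\Big(Z(x)-\int_0^xw\,dM\Big)^2=\int_0^xe^{-2u}E\Big[\Big(\frac LY-\frac1m\Big)^2Y\Big]du\le A\int_0^xw^2du\le Ae^{-2y-2b(y-x)} .
\end{equation}

We now use Theorem 1 of \citet{MvZ}. It provides i.i.d.\ uniform variables $U_i$ and a Brownian bridge $B^0$ such that $\alpha(s)=\sum_{i\le n}I(U_i\le s)-ns$ satisfies
\[
P\Big(\sup_{0\le s\le d/n}|\alpha(s)-\sqrt nB^0(s)|>c_1\log d+z\Big)\le c_2e^{-c_3z},\qquad 1\le d\le n,\quad z\ge0,
\]
and the same inequality with the supremum over $[1-d/n,1]$. The constants $c_1,c_2,c_3>0$ are absolute. Consequently, for $0<\epsilon\le1/2$,
\begin{equation}\label{mvz}
E|\alpha(s)-\sqrt nB^0(s)|\le A\min\big(\log(2+ns),\sqrt{ns}\big)\le A_\epsilon(ns)^\epsilon ,
\end{equation}
where the bound $\sqrt{ns}$ comes from the variances. The same bound holds when the left side is evaluated at $1-s$. We take $\epsilon=b/(2+2b)$.

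As in \citet{BCH}, we build the censored sample from a single uniform sample. Let $P_j(x)=P(X_1>x,\delta_1=j)$. Quantile transforms define $(X_i,\delta_i)$ so that, almost surely,
\[
\{X_i>x,\delta_i=1\}=\{U_i<P_1(x)\},\qquad\{X_i>x,\delta_i=0\}=\{U_i>1-P_0(x)\}.
\]
Since $nP_1(x)=\int_x^\infty m(u)du$, for each $x$ we have almost surely
\[
\overline M(x):=M(\infty)-M(x)=\alpha(P_1(x))-\int_x^\infty\big[\alpha(P_1(u))-\alpha(1-P_0(u))\big]du .
\]
Define $\overline M{}^0$ by the same formula with $\sqrt nB^0$ in place of $\alpha$. It is a continuous centered Gaussian process with the covariance of $\overline M$, namely $\int_{x\vee x'}^\infty m(u)du$. Therefore $B(x)=-\sqrt n\int_0^xw\,d\overline M{}^0$ has independent increments and variance $n\int_0^xw^2m\,du=R(x)$, as required.

Let $\Theta=\overline M-\overline M{}^0$. Using \eqref{mvz}, $nP_j\le m$ and $\int_u^\infty m^\epsilon\le m^\epsilon(u)/\epsilon$, we get $E|\Theta(u)|\le Am^\epsilon(u)$. For $u\le y$, the number $\vartheta=e^{-y}/w(u)$ is at least $e^{b(y-u)}$, so $m(u)=e^{y-u}\vartheta\le\vartheta^{1+1/b}$. Thus
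\[
E|\Theta(u)|\le A\big(e^{-y}/w(u)\big)^{1/2},\qquad u\le y .
\]
Almost surely $\Theta$ and $w$ have no common jumps, and integration by parts gives
\[
\int_0^xw\,dM-n^{-1/2}B(x)=w(0)\Theta(0)-w(x)\Theta(x)+\int_{(0,x]}\Theta\,dw .
\]
Since $w$ is nondecreasing and right continuous, $\int_{(0,x]}w^{-1/2}dw\le2\sqrt{w(x)}$. So for $x\le y$ the mean absolute value of the last display is at most $A(e^{-y}w(x))^{1/2}\le Ae^{-y-b(y-x)/2}$. Together with \eqref{iid} and \eqref{after}, this gives the exponential bound in \eqref{coup}. The bound $A\sqrt x$ follows from $EZ^2(x)\le x$ and from $\rho/n\le w\le1$ on $[0,y]$.

\medskip\noindent\underline{Step 3.}
By \eqref{transfer} and \eqref{coup}, $E\|\G Z-n^{-1/2}\eta_y\|\le Ae^{-y}/y$. From \eqref{gb} and the inequality $y\le(1+T\wedge y)(1+|T-y|)$ we have
\[
\|\gamma_T-\gamma_y\|+\|g(T,\cdot)\|\le A(1+|T-y|)^2/y .
\]
The theorem now follows from \eqref{lin} and Lemma \ref{l:mom}(iii).
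\end{proof}

The next lemma supplies admissible values of $y$ without any regularity assumption on $K$.

\begin{lemma}\label{l:y}
Let $0<\beta\le1$, $b=\beta/2$ and $\rho_\beta(x)=e^{-\beta x}/K(x)$.
\begin{enumerate}
\item[(i)] If $\kappa_\beta<\kappa<\infty$, then for large $n$ the number $y=q\log(n/\kappa)$ is admissible, and $\sup_{x\ge y}\rho(x)\le ne^{-2y}$.
\item[(ii)] If $\kappa_\beta>0$, there are $n_k\to\infty$ and $y_k\to\infty$, with $y_k$ admissible for $n_k$, such that
\[
ED_{n_k}\ge A^{-1}e^{-y_k},\qquad\liminf_kn_ke^{-(1+\beta)y_k}\ge\kappa_\beta,\qquad\sup_{x\le y_k}\rho_\beta(x)=O\big(n_ke^{-(1+\beta)y_k}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose $x_0$ with $\rho_\beta\le\kappa$ on $[x_0,\infty)$. There $nK(x)\ge e^{y+\beta(y-x)}$. This gives \eqref{adm} on $[x_0,y]$, as well as the bound on $\rho$. For $x<x_0$ and large $n$, $nK(x)\ge nK(x_0)\ge e^{(1+b)y}$.

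(ii) We first find $z_k\to\infty$ such that $\rho_\beta(z_k)\to\kappa_\beta$, $\sup_{x\le z_k}\rho_\beta(x)=O(\rho_\beta(z_k))$ and
\begin{equation}\label{zk}
K(x)\ge\tfrac12e^{b(z_k-x)}K(z_k),\qquad x\le z_k .
\end{equation}
If $\kappa_\beta=\infty$, take $z_k\in[0,k]$ with $\rho_\beta(z_k)\ge\frac12\sup_{[0,k]}\rho_\beta$. If $\kappa_\beta<\infty$, any $z_k\to\infty$ with $\rho_\beta(z_k)\to\kappa_\beta$ will do for large $k$. Indeed, $\rho_\beta(x)\le2\rho_\beta(z_k)$ beyond a fixed $x_0$, while for $x\le x_0$ inequality \eqref{zk} follows from $e^{bz_k}K(z_k)\to0$.

Define $r$ by $e^{br}=8A_0$, and put
\[
y_k=z_k-r,\qquad n_k=\Big\lfloor\frac{e^{y_k}}{2A_0K(z_k)}\Big\rfloor .
\]
For large $k$ we have $n_kK(z_k)\ge e^{y_k}/(4A_0)$, so \eqref{zk} implies \eqref{adm}. Lemma \ref{l:mom}(iv) gives $ED_{n_k}\ge\frac12e^{-y_k-r}$. Finally, $n_ke^{-(1+\beta)y_k}\sim32A_0\rho_\beta(z_k)$, which gives the other two claims.
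\end{proof}

We also need the products $\Pi_j=\prod_{k\le j}(1-\varepsilon_k/k)$; compare the moment formulas of \citet{CHL}. We have $E\Pi_j=\Gamma(j+p)/(\Gamma(p)j!)\sim j^{-q}/\Gamma(p)$. The martingale $\Pi_j/E\Pi_j$ has second moment $\prod_{k\le j}(1+pq/(k-q)^2)$, which is bounded. Hence
\begin{equation}\label{xi}
j^q\,\Pi_j\to\xi_p\ \text{ in }L^2,\qquad E\xi_p=1/\Gamma(p).
\end{equation}
Let $\delta_{(k)}$ be the indicator attached to the $k$th largest observation. In the Koziol--Green model $\delta_i$ is independent of $X_i$, so there we may take $\varepsilon_k=\delta_{(k)}$ for $k\le n$, and $D_n=\Pi_n$.

\begin{proof}[Proof of Theorem \ref{t:rate}]
Since $\eta$ and $\eta_y$ are centered, Theorem \ref{t:exp} shows that for every admissible $y$
\begin{equation}\label{low}
d_n\ge\sqrt n\,\|E\U\|\ge\sqrt n\big(\|\gamma_y\|ED-Ae^{-y}/y\big).
\end{equation}
If in addition $\sup_{x\ge y}\rho(x)\le ne^{-2y}$, then the coupling, \eqref{tail} and $D\ge0$ give
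\begin{equation}\label{up}
d_n\le\sqrt n\big(ED+Ae^{-y}/\sqrt y\big).
\end{equation}
Recall that $\|\gamma_y\|\to1$ and $ED\le Ae^{-y}$. For $y$ as in Lemma \ref{l:y}(i) we have $\sqrt ne^{-y}=\kappa^qn^{p-1/2}$. This proves a) and, on letting $\kappa\downarrow\kappa_\beta$, the upper bound in b). The lower bound in b) follows from \eqref{low} along the sequence in Lemma \ref{l:y}(ii).

For c), let $b=\beta/2$, choose $x_0$ with $b\le\lambda_c\le1$ on $[x_0,\infty)$, and put $y=x_n-x_0$. For $x\le y$,
\[
nK(x)\ge nK(x+x_0)\ge nK(x_n)e^{b(y-x)}\ge e^{y+b(y-x)} ,
\]
so $y$ is admissible for large $n$. Also $\rho$ is nonincreasing on $[x_0,\infty)$, so $\sup_{x\ge y}\rho(x)=\rho(y)\le ne^{-2y}$. Since $\sqrt ne^{-x_n}=\sqrt{\rho(x_n)}$, by \eqref{low} and \eqref{up} it remains to show that $e^{x_n}ED\to1/\Gamma(p)$.

Fix $r>0$, and put $u=x_n-r$ and $\Pi=\prod_{k\le Y(u+)}(1-\delta_{(k)}/k)$. On $\{T>u\}$ we have $e^{x_n}D=e^rL(u)\Pi$. Lemma \ref{l:mom} and \eqref{Ttail}, applied at $x_n$, therefore give
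\begin{equation}\label{EDPi}
|e^{x_n}ED-e^rE\Pi|\le Ae^{-r/2}\big(e^{2r}E\Pi^2\big)^{1/2}+Ae^r\exp(-e^r/2).
\end{equation}
As $n\to\infty$, $m(u)\to e^{r/q}$, so $Y(u+)$ converges in law to a Poisson variable $N_r$ with this mean. Given $X_1,\dots,X_n$, the indicators of the observations beyond $u$ are independent, and their means $1/(1+\lambda_c(X_i))$ tend to $q$ uniformly. Hence the bounded variable $\Pi$ converges in law to $\Pi_{N_r}$, with $N_r$ independent of $(\varepsilon_k)$. By \eqref{xi} and Chernoff's bound for $N_r$, $e^r\Pi_{N_r}\to\xi_p$ in $L^2$ as $r\to\infty$. Letting first $n\to\infty$ and then $r\to\infty$ in \eqref{EDPi} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iff}]
Theorem \ref{t:rate}\,b) with $\beta=1$ shows that a) implies b). Clearly b) implies c), and c) implies d).

Suppose that d) holds at $t$ and that a) fails, so that $\kappa_1>0$. Take $(n,y)=(n_k,y_k)$ from Lemma \ref{l:y}(ii) with $\beta=1$. By Theorem \ref{t:exp},
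\[
V_k:=e^y\U(t)=e^yn^{-1/2}\eta_y(t)+e^yD_n\gamma_y(t)+r_k,\qquad E|r_k|\to0 .
\]
The first term is centered, with variance at most $Ae^{2y}n^{-1}\sup_{x\le y}\rho(x)=O(1)$. The second is bounded in $L^2$, and its mean stays away from zero because $\gamma_\infty(t)\ne0$. Thus $(V_k)$ is uniformly integrable and $\liminf|EV_k|>0$.

On the other hand, $e^yn^{-1/2}$ is bounded by the same lemma. By d), a subsequence of $V_k=(e^yn^{-1/2})\sqrt n\,\U(t)$ then converges to a centered, possibly degenerate, normal law. Along it $EV_k\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:heavy}]
Take $y=q\log n$, so that $\rho(y)=ne^{-2y}$. By dominated convergence, $\gamma_y\to\gamma_\infty$ in $L^2(e^{-at}dt)$.

If $\beta>1$, then $R(x\wedge y)/n\le A\min(x,e^{-2y-(\beta-1)(y-x)_+})$. So \eqref{transfer}, with $b=\min(1,\beta-1)$, gives $E\|n^{-1/2}\eta_y\|\le Ae^{-y}/y$. Part b) now follows from Theorem \ref{t:exp} and \eqref{xi}.

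If $\beta=1$, then Theorem \ref{t:exp} and \eqref{tail} give $E\|\sqrt n\,\U-\eta-\sqrt nD_n\gamma_y\|\to0$. It remains to show that, in this coupling, $\eta$ and $\sqrt nD_n$ are asymptotically independent. Fix $x_0$ and $j$. By \eqref{coup} and \eqref{gb},
\[
E\|\eta_{x_0}-\sqrt n\,\G Z(\cdot\wedge x_0)\|\le Aye^{-(y-x_0)/2}\to0 .
\]
The process $\G Z(\cdot\wedge x_0)$ and the event $\{Y(x_0+)\ge j\}$ are $\mathcal F_{x_0}$-measurable, and the probability of this event tends to one. On it, the conditional law of $(\delta_{(1)},\dots,\delta_{(j)})$ given $\mathcal F_{x_0}$ equals the unconditional law. So $\eta_{x_0}$ and $\sqrt j\,\Pi_j$ are asymptotically independent. By \eqref{tail} and \eqref{xi}, they approximate $\eta$ and $\sqrt nD_n$ in mean as $x_0,j\to\infty$, uniformly in $n\ge j$. This proves a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:efron}]
Under \eqref{E}, $\sqrt{R(x)}/x\le\int_x^\infty u^{-2}\sqrt{R(u)}du\to0$. Since $\rho(x)\le eR(x+1)$, it follows that $\overline\rho(y):=\sup_{x\le y}\rho(x)=o(y^2)$. Let $y_n$ be the largest integer with $e^{2y_n}\overline\rho(y_n)\le n$. Then $y_n\to\infty$, $y_n$ is admissible with $b=1$, and
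\begin{equation}\label{yn}
\sqrt n\,e^{-y_n}\le e\sqrt{\overline\rho(y_n+1)}=o(y_n).
\end{equation}
The first claim follows from Theorem \ref{t:exp} and \eqref{tail}.

In the Koziol--Green model with $\beta<1$, take $y=q\log n$. Then $R(\infty)-R(y)=ne^{-2y}/(1-\beta)$, and the same two results give the upper bound $A\sqrt ne^{-y}/y$. For the lower bound, note that
\[
\|g(T,\cdot)-g(y,\cdot)\|\le A(1+|T-y|)^2/y^2 .
\]
This follows from \eqref{gb} if $T\ge y/2$, and from $|g|\le2$ otherwise. Since $E\G Z=0$, \eqref{lin} and Lemma \ref{l:mom}(iii) yield $\|E\Ut-g(y,\cdot)ED\|\le Ae^{-y}/y^2$. For both kernels $y|g(y,1/y)|\to1/e$, and $ED\sim e^{-y}/\Gamma(p)$. Hence, for large $n$,
\[
d_W(\sqrt n\,\Ut,\eta)\ge\sqrt n\|E\Ut\|\ge A^{-1}\sqrt ne^{-y}/y .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:boot}]
Fix $\ell>1$, write $y=y_n$ and $y'=y-\log(2\ell)$, and consider the event
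\[
\Omega=\Big\{\sup_xL(x)\le\ell,\quad Y(x+)\ge m(x)/2\ \text{ for all }x\le y'\Big\}.
\]
The process $Y(x+)/m(x)$ is a martingale with mean one and variance at most $1/m(x)$, and $m(y')\ge2\ell$. The maximal inequalities give $P(\Omega^c)\le3/\ell$. On $\Omega$ we have $T>y'$ and
\[
\widehat K(x)=\frac{K(x)Y(x+)}{m(x)L(x)}\ge\frac{K(x)}{2\ell},\qquad x\le y' .
\]
So on $\Omega$, for large $n$, the number $y'$ is admissible both for $K$ and for $\widehat K$. We apply Theorem \ref{t:exp} to each of them.

To compare the two Gaussian parts, let $\widehat\rho(x)=e^{-x}/\widehat K(x)$. Realize $B$ and its bootstrap version $B^*$ as integrals of $\sqrt\rho$ and $\sqrt{\widehat\rho}$ with respect to one Brownian motion, independent of the data. On $\Omega$, almost everywhere on $[0,y']$,
\[
\big(\sqrt{\widehat\rho}-\sqrt\rho\big)^2\le\rho\,(Lm/Y-1)^2\le2\rho m\,(L/Y-1/m)^2Y .
\]
By Lemma \ref{l:mom}(ii), the right side has mean at most $A\rho/m=Anw^2$. By \eqref{w}, we may thus apply \eqref{transfer} to $n^{-1/2}I_\Omega(B^*-B)(\cdot\wedge y')$, and we get
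\[
E\big[I_\Omega\|\eta^*_{y'}-\eta_{y'}\|\big]\le A\sqrt n\,e^{-y}/y .
\]
The triangle inequality now gives $E(I_\Omega d_n^*)\le A\ell\sqrt ne^{-y}$ and $E(I_\Omega\widetilde d_n^*)\le A\ell\sqrt ne^{-y}/y$ for large $n$. As $\ell$ is arbitrary, the two $O_p$ bounds follow. If $\rho\to0$, apply Lemma \ref{l:y}(i) with $\beta=1$ and $\kappa=\kappa(n)\to0$ slowly enough, to obtain admissible $y_n$ with $\sqrt ne^{-y_n}\to0$. Under \eqref{E}, use \eqref{yn}.

In the Koziol--Green model, take $y=q\log n$. Boundedness in probability has just been shown. The event $\mathcal E=\{T\le y,\ \delta_{(1)}=0\}$ has probability tending to $p/e$. Choose $\ell>3e/p$, so that $\liminf P(\mathcal E\cap\Omega)>0$. On $\mathcal E$ we have $\widehat K(T)=0$, so no resampled observation exceeds $T$, and
\[
E^*D_n^*\ge e^{-T}E^*L^*(T)=e^{-T}\ge e^{-y}.
\]
On $\Omega$ we also have $E^*D_n^*\le A\ell e^{-y}$. In contrast, $ED_n\sim e^{-y}/\Gamma(p)$. Therefore, on $\mathcal E\cap\Omega$, Theorem \ref{t:exp} gives
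\[
n^{1/2-p}d_n^*\ge e^y\big|E^*\U^*(1)-E\U(1)\big|\ge|\gamma_\infty(1)|\Big(1-\frac1{\Gamma(p)}\Big)-o(1).
\]
The right side has a positive limit, because $\Gamma(p)>1$ for $0<p<1$.
\end{proof}

\end{document}
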